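# WHEN DOES PARTITIONING MAKE MULTIPLIER RELAXATIONS EXACT?

Claude

*Autonomous unpublished manuscript*

**Abstract:** Convex-hull multipliers bound the worst-case gain of a linear fractional representation over a polytope, and the bound converges if the polytope is cut into ever smaller cells. We ask whether finitely many cells can make it exact. To each worst case with a simple largest singular value we attach an explicit Hermitian form. If all worst cases are simple and their forms are positive definite, every sufficiently fine partition is exact. If one form takes a negative value, every partition into $N$ cells leaves a gap of at least $e^{-\kappa N}$. For diagonal real parametric uncertainty this decides the question for almost every plant. Almost all real plants are of the first kind, whereas for two or more parameters a nonempty open set of complex plants is of the second. If all worst cases are simple and satisfy the strong second-order optimality condition, tensoring the plant with its conjugate restores finite exactness.

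**Keywords:** Robust performance, full block multipliers, relaxation gap, branch and bound, matrix convexity

## 1. INTRODUCTION

Scherer (2003) showed that a multiplier relaxation is exact if it has a dual certificate of rank one, also for uncertainty blocks that range over polytopes. His example cuts a frequency interval into pieces and marks those on which the test succeeds. Cutting the parameter set is a standard way to reduce conservatism (Newlin and Young, 1997; Ravanbod *et al.*, 2017), and for related relaxations the error has been bounded in terms of the cell size (Oishi, 2006; Oishi, 2007). This suggests cutting until the rank one test confirms the largest bound. Does that procedure stop?

We show that the answer is governed by a Hermitian matrix $\Gamma$. Its real part is the usual second-order term of the gain at the worst case. Its imaginary part is invisible in the gain, but the relaxation responds to it. As a result, even a unique and nondegenerate worst case can defeat every partition. Complex data are the normal situation here, since the plant is a frequency response.

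Theorem 1 gives the criterion and, for nondegenerate worst cases, the optimal order of the number of cells. Theorem 2 shows that the criterion decides almost all plants with diagonal uncertainty. Theorem 3 needs no nondegeneracy: if all worst cases are interior, then either all fine partitions are exact or no partition is. Theorem 5 removes the obstruction for nondegenerate worst cases. For a scalar performance channel, this doubles the size of the uncertainty block.

## 2. WORST-CASE GAIN ANALYSIS ON PARTITIONS

Let $\Omega\subset\mathbb R^p$ be a polytope with nonempty interior, and let $\Delta(\delta)=\sum_j\delta_jE_j$ with complex matrices $E_j$. Every convex-hull block has this form after a loop shift. A *plant* consists of complex matrices $A,B,C,D$ with $\det(I-A\Delta(\delta))\ne0$ on $\Omega$. Put

$$F(\delta)=D+C\Delta(\delta)(I-A\Delta(\delta))^{-1}B\in\mathbb C^{q\times l},\qquad \gamma_*=\max_{\delta\in\Omega}\|F(\delta)\|.$$

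We assume $\gamma_*>0$ and call the maximizers *worst cases*.

A *cell* is a polytope $K\subset\Omega$. Its multipliers are the Hermitian $P$ such that, for all vertices $\delta^\nu$ of $K$,

$$\begin{pmatrix}I\\0\end{pmatrix}^*P\begin{pmatrix}I\\0\end{pmatrix}\le0,\qquad \begin{pmatrix}\Delta(\delta^\nu)\\I\end{pmatrix}^*P\begin{pmatrix}\Delta(\delta^\nu)\\I\end{pmatrix}\ge0.\tag{1}$$

The bound $\gamma(K)\in[0,\infty]$ is the infimum of all $\gamma>0$ for which some multiplier satisfies

$$\begin{pmatrix}I&0\\A&B\end{pmatrix}^*P\begin{pmatrix}I&0\\A&B\end{pmatrix}+\begin{pmatrix}0&I\\C&D\end{pmatrix}^*\begin{pmatrix}-\gamma^2I&0\\0&I\end{pmatrix}\begin{pmatrix}0&I\\C&D\end{pmatrix}<0.\tag{2}$$

By separation, (1)-(2) is infeasible iff there is a *certificate at level* $\gamma$. This is a nonzero $M\ge0$ whose trace inner product with the left side of (2) is nonnegative for all multipliers.

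A *partition* is a finite family of cells with union $\Omega$. Overlaps are allowed. Its *gap* is $\max_K\gamma(K)-\gamma_*\ge0$, and it is *exact* if the gap vanishes. Let $N(\varepsilon)$ be the least number of cells in a partition with gap at most $\varepsilon$.

**Matrix-valued parameters.** Let $X=(X_1,\dots,X_p)$ be a tuple of Hermitian $r\times r$ matrices. Put $\|X\|=\max_j\|X_j\|$ and $\Delta(X)=\sum_jE_j\otimes X_j$. Define $F(X)$ by the formula for $F$ with $A,B,C,D$ tensored by $I_r$, provided the inverse exists. Points $\delta$ are identified with the tuples $(\delta_jI)$. Smallness thresholds and constants never depend on $r$.

Let $\mathcal W(K)$ consist of all tuples, of all sizes, given by finite sums

$$X_j=\sum_\nu x_j^\nu T_\nu,\qquad x^\nu\in K,\quad T_\nu\ge0,\quad\sum_\nu T_\nu=I.$$

The $x^\nu$ can always be taken to be the vertices. This is the minimal matrix convex set over $K$ (Davidson *et al.*, 2017). Lemma 6 shows that the relaxation computes the worst-case gain over $\mathcal W(K)$.

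**The matrix $\Gamma$.** For $\hat\delta\in\Omega$ and $\hat\Delta=\Delta(\hat\delta)$, the function $Y\mapsto F(\hat\delta+Y)$ is represented by the *shifted plant*

$$\tilde A=(I-A\hat\Delta)^{-1}A,\quad\tilde B=(I-A\hat\Delta)^{-1}B,\quad\tilde C=C(I-\hat\Delta A)^{-1},\quad F_0=F(\hat\delta).$$

With $F_j=\tilde CE_j\tilde B$ and $F_{jk}=\tilde CE_j\tilde AE_k\tilde B$, the Neumann series gives

$$F(\hat\delta+Y)=F_0\otimes I+\sum_jF_j\otimes Y_j+\sum_{j,k}F_{jk}\otimes Y_jY_k+\cdots.\tag{3}$$

The corresponding coefficients of $G(Y)=\gamma_*^2I-F(\hat\delta+Y)^*F(\hat\delta+Y)$ are

$$G_0=\gamma_*^2I-F_0^*F_0,\quad G_j=-F_0^*F_j-F_j^*F_0,\quad G_{jk}=-F_0^*F_{jk}-F_{kj}^*F_0-F_j^*F_k.$$

A worst case $\hat\delta$ is *simple* if $\ker G_0$ is spanned by one unit vector $v$. With the pseudoinverse $G_0^+$ we then define

$$g_j=v^*G_jv,\qquad\Gamma_{jk}=v^*(G_{jk}-G_jG_0^+G_k)v.$$

The vector $g$ is real and $\Gamma$ is Hermitian. The perturbation formula for a simple eigenvalue gives, for $y\in\mathbb R^p$,

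$$\gamma_*^2-\|F(\hat\delta+y)\|^2=g^Ty+y^T\Gamma y+O(|y|^3).\tag{4}$$

Hence $g^T(\delta-\hat\delta)\ge0$ on $\Omega$, with equality on a face $\Phi$, the *critical face*. Let $L$ be the real span of $\Phi-\hat\delta$, and let $L_{\mathbb C}=L+iL$.

We call the plant *regular* if every worst case is simple and satisfies $y^T\Gamma y>0$ for all nonzero $y\in L$. This is the strong second-order optimality condition. It involves only the entrywise real part $\operatorname{Re}\Gamma$.

## 3. WHEN ARE PARTITIONS EXACT?

**Theorem 1.**

(a) Suppose that every worst case is simple and has $\Gamma>0$ on $L_{\mathbb C}$. Then there is $h>0$ such that every partition into cells of diameter at most $h$ is exact. On such cells, every certificate at level $\gamma_*$ has rank one.

(b) Suppose that some simple worst case has $u^*\Gamma u<0$ for some $u\in L_{\mathbb C}$. Then there is $\kappa>0$ such that every partition into $N$ cells has a gap of at least $e^{-\kappa N}$.

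(c) If the plant is regular, then $N(\varepsilon)=O(\log(1/\varepsilon))$ as $\varepsilon\to0$. If (b) also applies, then $N(\varepsilon)=\Theta(\log(1/\varepsilon))$.

**Proof.** At a simple worst case, split $G(Y)$ into blocks $G^{11},G^{12},G^{21},G^{22}$ according to $\mathbb C^l=\mathbb Cv\oplus v^\perp$. For small $Y$ we have $G^{22}>0$. By Lemma 7, the Schur complement $S=G^{11}-G^{12}(G^{22})^{-1}G^{21}$ satisfies

$$S(Y)=\sum_jg_jY_j+\sum_{j,k}\Gamma_{jk}Y_jY_k+R(Y),\qquad\pm R(Y)\le c\|Y\|\sum_jY_j^2.\tag{5}$$

• *Part (a).* Let $\Pi$ be the orthogonal projection onto $L^\perp$. Finsler's lemma gives $\tau,\alpha>0$ with $\Gamma+\tau\Pi\ge2\alpha I$. There is also $c_0$ with $|\Pi y|\le c_0\,g^Ty$ on $\Omega-\hat\delta$. Indeed, at each vertex either $g^Ty>0$ or $\Pi y=0$, and the inequality extends from the vertices by convexity.

Let $K$ lie in the ball of radius $h_1$ around $\hat\delta$, and let $\hat\delta+Y\in\mathcal W(K)$. Then $Y=\sum_\nu y^\nu T_\nu$ with $|y^\nu|\le h_1$. Applying the Jensen inequality (10) to each component of $\Pi Y$ yields

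$$\sum_{j,k}\Pi_{jk}Y_jY_k\le\sum_\nu|\Pi y^\nu|^2T_\nu\le c_0h_1\sum_jg_jY_j.\tag{6}$$

Since $\sum_jg_jY_j\ge0$, we obtain for small $h_1$

$$S(Y)\ge(1-\tau c_0h_1)\sum_jg_jY_j+(2\alpha-ch_1)\sum_jY_j^2\ge\alpha\sum_jY_j^2.\tag{7}$$

Thus $G(Y)\ge0$, and Lemma 6 gives $\gamma(K)\le\gamma_*$.

By the same lemma, a certificate at level $\gamma_*$ provides such a $Y$ and signals $w$ and $\xi\neq0$ with $\xi^*G(Y)\xi\le0$. Write $\xi=v\otimes e+\xi'$ with $\xi'\in v^\perp\otimes\mathbb C^r$. Completing the square and using (7) gives $Y_je=0$ for all $j$, as well as $\xi'=-(G^{22})^{-1}G^{21}e$. The series $G^{21}$ has no constant term, so $\xi'=0$. The loop equations then have the unique solution $w=\hat\Delta\tilde Bv\otimes e$. Hence the certificate has rank one.

The estimate leading to (7), applied to (4), shows that the worst cases are isolated. They therefore form a finite set $\mathcal S$, and by compactness there is $\alpha'>0$ with

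$$\gamma_*-\|F(\delta)\|\ge\alpha'\operatorname{dist}(\delta,\mathcal S)^2\quad\text{on }\Omega.\tag{8}$$

Take one $h_1$ for all worst cases. A cell of diameter at most $h\le h_1/2$ that lies in none of the balls has distance at least $h_1/2$ from $\mathcal S$. For small $h$, (8) and Lemma 7 give $\gamma(K)<\gamma_*$, so this cell has no certificate at level $\gamma_*$.

• *Part (b).* We show that a cell with an accurate bound occupies a substantial part of $\Phi$ on only boundedly many dyadic scales around $\hat\delta$.

Translate so that $\hat\delta=0$. Let $d=\dim L$, and write $u=a+ib$ with $a,b\in L$, $|u|=1$ and $u^*\Gamma u=-2\alpha$. We have $S=V^*GV$ for $V=\operatorname{col}(I,-(G^{22})^{-1}G^{21})$. Choose $t_0\le\alpha/c$ so that (5) and $\|V\|^2\le2$ hold for $\|Y\|\le t_0$.

Let $\epsilon>0$, and let $K$ be a cell that meets $\Phi$ and has $\gamma(K)^2\le\gamma_*^2+\epsilon$. By Lemma 6, $S(Y)\ge-2\epsilon I$ for all $Y\in\mathcal W(K)$ with $\|Y\|\le t_0$. Let $x$ be the point of least norm in $K\cap\Phi$, and put

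$$\rho=\max\{|x|,\sqrt\epsilon\},\qquad K_t=\{y\in K\cap\Phi:|y|\le t\}.$$

We claim that, with $c_1$ independent of $K$ and $\epsilon$,

$$t^{-d}\operatorname{vol}_d(K_t)\le c_1\sqrt{\rho/t}\qquad\text{for }\rho\le t\le t_0.\tag{9}$$

Suppose that $y+\sigma a$, $y+\sigma b$, $y-\sigma a$, $y-\sigma b$ all lie in $K_t$, where $\sigma>0$. Then $|y|\le t$ and $\sigma^2\le2t^2$. For $\lambda\in[0,1]$ give these four points the weights

$$\frac14\begin{pmatrix}\lambda&\sqrt\lambda\,\bar\omega\\\sqrt\lambda\,\omega&1\end{pmatrix},\qquad\omega=1,\ i,\ -1,\ -i,$$

and give $x$ the weight $\operatorname{diag}(1-\lambda,0)$. The weights are positive semidefinite and sum to $I$. They produce the tuple $Y\in\mathcal W(K)$ with

$$Y_j=\begin{pmatrix}(1-\lambda)x_j+\lambda y_j&\frac12\sigma\sqrt\lambda\,\bar u_j\\\frac12\sigma\sqrt\lambda\,u_j&y_j\end{pmatrix},\qquad\|Y\|\le t.$$

All five points lie in $\Phi$, so $\sum_jg_jY_j=0$. With $m=2(\|\Gamma\|+\alpha)$, the $(1,1)$ entry of (5) gives

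$$-2\epsilon\le m(|x|^2+\lambda^2t^2)-\alpha\lambda\sigma^2/4.$$

The choice $\lambda=\alpha\sigma^2/(8mt^2)\le1$ yields $\alpha^2\sigma^4\le64m(m+2)\rho^2t^2$. We write this as $\sigma\le c_2\sqrt{\rho t}$.

For $\sigma=2c_2\sqrt{\rho t}$, every point of $K_t$ therefore leaves $K_t$ under one of the four translations. By convexity, the points that leave under a given translation meet each line parallel to it in an interval of length at most $\sigma$. Fubini's theorem gives $\operatorname{vol}_d(K_t)\le4\sigma(2t)^{d-1}$, which proves (9).

Now let $N$ cells with $\gamma(K)^2\le\gamma_*^2+\epsilon$ cover $\Omega$. Consider the radii $t=2^{-k}t_0\ge\sqrt\epsilon$ with $k=0,1,\dots$. There are at least $\log_2(t_0/\sqrt\epsilon)$ of them. For these radii $K_t$ is empty unless $t\ge\rho$, so (9) gives $\sum_tt^{-d}\operatorname{vol}_d(K_t)\le4c_1$ for each cell. On the other hand, convexity gives $c_3>0$ with $\operatorname{vol}_d\{y\in\Phi:|y|\le t\}\ge c_3t^d$ for $t\le t_0$. Hence

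$$c_3\log_2(t_0/\sqrt\epsilon)\le4c_1N.$$

This shows $\max_K\gamma(K)^2-\gamma_*^2\ge t_0^2\,2^{-8c_1N/c_3}$, which implies (b).

• *Part (c).* The proof of (8) uses only scalar $y$. It therefore works with $\operatorname{Re}\Gamma$ in place of $\Gamma$, and (8) holds for every regular plant, with $\mathcal S$ finite.

Start from a cube containing $\Omega$, and split a cube $Q$ into $2^p$ equal cubes whenever it meets $\Omega$ and $\gamma(Q\cap\Omega)>\gamma_*+\varepsilon$. By (8) and Lemma 7, a cube of small diameter $h$ is split only if

$$\varepsilon+\alpha'\operatorname{dist}(Q\cap\Omega,\mathcal S)^2<ch^2.$$

So there are $O(\log(1/\varepsilon))$ generations, each with a bounded number of splits. ∎

We call the uncertainty *diagonal* if $\Delta(\delta)=\operatorname{diag}(\delta_1I,\dots,\delta_pI)$, with blocks of any positive sizes.

**Theorem 2.** Fix $\Omega$, a diagonal uncertainty and the sizes of $A,B,C,D$. With respect to Lebesgue measure, the following statements hold.

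- Almost every complex plant is regular and satisfies the hypothesis of either (a) or (b) in Theorem 1.
- Almost every real plant satisfies the hypothesis of (a).
- If $p\ge2$, a nonempty open set of complex plants is regular and satisfies the hypothesis of (b).

**Proof.** The third item is proved in Section 4. We treat the first two together.

For fixed $A,B,C$, the number $\gamma_*$ is a convex function of $D$, and hence differentiable almost everywhere. Each pair $v',v$ of leading left and right singular vectors at a worst case gives the subgradient $v'v^*$. So for almost all plants every worst case is simple.

With $\gamma_*=\|F_0\|$, both $g$ and $\Gamma$ are semialgebraic functions of the shifted plant. The original plant is a rational function of the shifted plant and $\hat\delta$. Semialgebraic maps do not increase dimension (Bochnak *et al.*, 1998). For worst cases on a face $\Psi$ of dimension $d$, we may therefore exclude any semialgebraic set of shifted plants of real codimension greater than $d$, at the cost of a null set of plants.

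Put $s=\tilde C^*F_0v$ and $\hat z=\tilde Bv$, so that $g_j=-2\operatorname{Re}(s^*E_j\hat z)$. For fixed $F_0$, the real-linear map $(\tilde B,\tilde C)\mapsto(s,\hat z)$ is onto. The $g_j$ are nonconstant polynomials in disjoint groups of coordinates of $(s,\hat z)$, so all fibers of $g$ have codimension at least $p$. Thus, for any subspace $L'$, the condition $g\perp L'$ has codimension at least $\dim L'$.

Let $L_\Psi$ be the direction space of $\Psi$. We exclude $g\perp L_\Psi+\mathbb Ry$ for every $y\notin L_\Psi$ that is a coordinate vector or a difference of vertices of $\Omega$. A worst case in the relative interior of $\Psi$ has $g\perp L_\Psi$. It now follows that its critical face equals $\Psi$.

Next we show that all $E_js$ and $E_j\hat z$ are nonzero. Otherwise $g_j=0$, so $e_j\in L_\Psi$, and either $v^*F_0^*F(\hat\delta+te_j)$ or $F(\hat\delta+te_j)v$ is independent of $t$. This produces a segment of worst cases from $\hat\delta$ to the relative boundary of $\Psi$. The critical face of the endpoint contains the segment, but the smallest face containing the endpoint does not. This contradicts the previous paragraph.

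Finally, $\tilde A$ does not enter $g$, and it enters $\Gamma_{jk}$ only through

$$-s^*E_j\tilde AE_k\hat z-\overline{s^*E_k\tilde AE_j\hat z}.$$

So $\tilde A\mapsto\Gamma$ is an affine map onto the Hermitian matrices, or onto the real symmetric matrices for real plants. Degeneracy of $\Gamma$ on $L_{\mathbb C}$, or of $\operatorname{Re}\Gamma$ on $L$, thus adds one to the codimension $d$ and can be excluded.

Since $\hat\delta$ is relatively interior to $\Phi$, (4) gives $\operatorname{Re}\Gamma\ge0$ on $L$. The plant is therefore regular, and on $L_{\mathbb C}$ each $\Gamma$ is positive definite or takes a negative value. For real plants $\Gamma=\operatorname{Re}\Gamma$. ∎

The next result allows multiple singular values, singular $\Gamma$ and infinitely many worst cases.

**Theorem 3.** Suppose that all worst cases lie in the interior of $\Omega$. If one partition is exact, then so is every partition into cells of sufficiently small diameter.

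**Proof.** Fix a worst case $\hat\delta$. The full-dimensional cells of the exact partition that contain $\hat\delta$ cover a neighborhood of it. With $\Delta=\Delta(\hat\delta+Y)$ and the factors $\otimes I$ suppressed, consider the Hermitian pencil

$$\Lambda(Y)=\begin{pmatrix}\gamma_*I&D&C\Delta&0\\D^*&\gamma_*I&0&B^*\\\Delta^*C^*&0&0&(A\Delta-I)^*\\0&B&A\Delta-I&0\end{pmatrix}.$$

For small $Y$, the right-lower $2\times2$ block is nonsingular and half of its eigenvalues are negative. Its Schur complement is $\begin{pmatrix}\gamma_*I&F\\F^*&\gamma_*I\end{pmatrix}$. Hence $\|F(\hat\delta+Y)\|\le\gamma_*$ iff $Y$ is admissible in the sense of Lemma 8.

By Lemma 6, this holds for small $Y$ whenever $\hat\delta+Y\in\mathcal W(K)$ for one of the above cells. By Lemma 8, it holds for all small $Y$.

At the other points $\delta\in\Omega$, (3) also gives $\|F(\delta+Y)\|\le\gamma_*$ for small $Y$. By compactness, every cell of sufficiently small diameter lies in one of the resulting balls. Lemma 6 finishes the proof. ∎

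For parameters that are not repeated, the obstruction can be recognized without computing $\Gamma$. It is present whenever dropping the inactive parameter bounds permits a larger gain.

**Corollary 4.** Let $\Omega$ be a box, let $\Delta(\delta)=\operatorname{diag}(\delta_1,\dots,\delta_p)$, and let $\hat\delta$ be an isolated simple worst case. If $F(\hat\delta+y)$ is defined and has norm greater than $\gamma_*$ for some $y\in L$, then Theorem 1(b) applies.

**Proof.** Here $L$ is spanned by the $e_j$ with $g_j=0$. Define $s$ and $\hat z$ as in the proof of Theorem 2. All $\hat z_j$ are nonzero, since otherwise $F(\hat\delta+te_j)v$ would be constant and $\hat\delta$ would not be isolated.

For $u\in L_{\mathbb C}$ put $w=\Delta(u)\hat z$ and $\zeta=\Delta(u)s$. The vector $b=\sum_ku_kG_kv=-F_0^*\tilde Cw-\tilde B^*\zeta$ is orthogonal to $v$. Hence $-b^*G_0^+b=\min_\xi(\xi^*G_0\xi+2\operatorname{Re}b^*\xi)$, and the definition of $\Gamma$ becomes

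$$u^*\Gamma u=\min_\xi\Big[\gamma_*^2|\xi|^2-|\tilde Cw+F_0\xi|^2-2\operatorname{Re}\zeta^*(\tilde Aw+\tilde B\xi)\Big].$$

By hypothesis there are signals with $w=\Delta(y)z$, $z=\tilde Aw+\tilde B\xi$ and $|\tilde Cw+F_0\xi|>\gamma_*|\xi|$. Take $u_j=w_j/\hat z_j$. Then $u\in L_{\mathbb C}$ and $-2\operatorname{Re}\zeta^*z=\sum_jy_jg_j|z_j/\hat z_j|^2=0$. Thus $u^*\Gamma u<0$. ∎

To remove the obstruction, consider the series connection

$$F^\natural=(F\otimes I_q)(I_l\otimes\bar F),$$

where $\bar F$ is represented by the entrywise conjugate data. Its uncertainty block is $\operatorname{diag}(\Delta(\delta)\otimes I_q,\ I_l\otimes\overline{\Delta(\delta)})$. This is larger than the original block by the factor $q+l$, whatever the number of parameters. Since $\|F^\natural(\delta)\|=\|F(\delta)\|^2$, the two analysis problems are equivalent.

**Theorem 5.** If the plant is regular, then $F^\natural$ satisfies the hypothesis of Theorem 1(a). Its relaxation thus returns exactly $\gamma_*^2$ on every sufficiently fine partition, with certificates of rank one.

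**Proof.** The worst cases are unchanged. They remain simple, with singular vector $v\otimes\bar v$. Comparing the expansions (4) gives $g^\natural=2\gamma_*^2g$, so $L$ is unchanged as well. It also gives $y^T\Gamma^\natural y=2\gamma_*^2\,y^T\Gamma y>0$ for nonzero $y\in L$. It remains to show that $a^T\Gamma^\natural b$ is real for $a,b\in L$.

Multiplying the series of the two factors yields

$$F_0^\natural=F_0\otimes\bar F_0,\qquad F_j^\natural=F_j\otimes\bar F_0+F_0\otimes\bar F_j,$$

$$F_{jk}^\natural=(F_{jk}\otimes\bar F_0+F_0\otimes\bar F_{jk})+F_j\otimes\bar F_k.$$

Identify $U\otimes\bar V$ with the map $Z\mapsto UZV^*$, and $v\otimes\bar v$ with $vv^*$. Then $F_0^\natural$, $F_j^\natural$ and the term in parentheses map Hermitian matrices to Hermitian matrices. In orthonormal bases consisting of Hermitian matrices they are real, and so is $vv^*$.

Only the terms $F_j\otimes\bar F_k$ can therefore contribute to $\operatorname{Im}\Gamma^\natural$. Their contribution to $\Gamma_{jk}^\natural$ is $-2f_j\bar f_k$, where $f_j=v^*F_0^*F_jv$. Since $\operatorname{Re}f=-g/2$ is orthogonal to $L$, both $a^Tf$ and $b^Tf$ are purely imaginary. So $(a^Tf)\overline{(b^Tf)}$ is real. ∎

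Parts (a) and (b) of Theorem 1 also hold for block-diagonal multipliers. Suppose that the uncertainty is diagonal, that $\Omega$ and the cells are boxes, and that each block $\delta_jI$ has its own multiplier (1). This class is smaller, so (b) persists. Lemma 6, applied block by block, holds with the set of all tuples for which each $X_j$ has its spectrum in the $j$-th interval of $K$. For these tuples the outer inequality in (6) holds term by term, since $\Pi$ selects the coordinates with $g_j\ne0$, and $g_jY_j\ge0$. Cells away from the worst cases are handled by (3), so (a) persists too. For almost every plant, passing from block-diagonal to full convex-hull multipliers thus has no influence on whether fine partitions are exact.

Scherer (2005) and Oishi (2007) combine asymptotically exact relaxations with a posteriori tests of exactness. Theorem 1 determines in advance whether the rank one test will succeed under partitioning, and its lower bound covers all polytopic partitions, however they are chosen. We are not aware of earlier results of either kind for multiplier relaxations. The counting argument in (c) is familiar from global optimization (Du and Kearfott, 1994). The real case of Theorem 2 is an analogue of the generic finite convergence of Lasserre's hierarchy (Nie, 2014), with the relaxation fixed and the cells shrinking. The third item shows that the analogy fails for complex data.

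Lemma 6 extends the rank one argument of Scherer (2003) to arbitrary rank. It follows the known principle that scalings are lossless against operator-valued uncertainty (Megretski and Treil, 1993; Ball *et al.*, 2014). Lemma 8 adapts the idea of passing from a noncommutative quadratic expression to its middle matrix (Camino *et al.*, 2003).

## 4. AN EXAMPLE

Let $\Omega=[-1,1]^2$, $\Delta=\operatorname{diag}(\delta_1,\delta_2)$, $0\le\beta<\sqrt3$ and

$$\left(\begin{array}{c|c}A&B\\\hline C&D\end{array}\right)=\left(\begin{array}{cc|c}i&\beta+i&1\\0&i&1\\\hline i&i&1\end{array}\right).$$

Then

$$F(\delta)=\frac{1+i\beta\delta_1\delta_2}{(1-i\delta_1)(1-i\delta_2)},\qquad 1-|F(\delta)|^2=\frac{\delta_1^2+\delta_2^2+(1-\beta^2)\delta_1^2\delta_2^2}{(1+\delta_1^2)(1+\delta_2^2)}.$$

Since $\delta_1^2+\delta_2^2\ge2\delta_1^2\delta_2^2$ on $\Omega$, the origin is the only worst case and $\gamma_*=1$. From $F_j=i$ and $F_{jk}=iA_{jk}$ we obtain $g=0$ and

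$$\Gamma=\begin{pmatrix}1&-i\beta\\i\beta&1\end{pmatrix}.$$

The plant is regular, and the Hessian of its gain at the origin does not depend on $\beta$. The eigenvalues of $\Gamma$, however, are $1\pm\beta$. For $\beta<1$ all fine partitions are exact. For $\beta>1$ no partition is exact, and $N(\varepsilon)=\Theta(\log(1/\varepsilon))$. The series connection $F\bar F$, in which each parameter occurs twice, is exact on all fine partitions for every $\beta<\sqrt3$.

To prove the third item of Theorem 2, take any $\Omega\subset\mathbb R^p$ with $p\ge2$ and an interior point $\hat\delta$. Choose $\theta>0$ so that $x=\theta(\delta-\hat\delta)$ maps $\Omega$ into $[-1,1]^p$. Connect the example, with $\beta=3/2$ and variables $x_1,x_2$, in series with the factors $1/(1-ix_j)$ for $j\ge3$. The result is well-posed on all of $\mathbb R^p$, so a loop shift expresses it in terms of $\delta$. Pad it with zeros to the prescribed sizes.

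The only worst case is $\hat\delta$. There $\operatorname{Re}\Gamma=\theta^2I$, and the leading $2\times2$ block of $\Gamma$ is indefinite. For all nearby plants the worst cases stay close to $\hat\delta$, so they are interior and simple. By continuity, $\operatorname{Re}\Gamma$ remains positive definite and $\Gamma$ remains indefinite. This completes the proof of Theorem 2.

## 5. CONCLUSIONS

For almost every plant with diagonal parametric uncertainty, the sign of one Hermitian form per worst case decides whether partitioning makes the convex-hull relaxation exact. When it does not, the optimal number of cells for accuracy $\varepsilon$ has order $\log(1/\varepsilon)$. For regular plants, tensoring with the conjugate restores finite exactness.

Theorem 1 leaves undecided the exceptional plants that satisfy neither (a) nor (b), and Theorem 3 covers these only if their worst cases are interior. Ellipsoidal and disk-shaped blocks have not been considered.

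## 6. AUXILIARY RESULTS

Let $T_\nu\ge0$ with $\sum_\nu T_\nu=I$, and let $U=\sum_\nu U_\nu\otimes T_\nu$. Expanding $\sum_\nu(U_\nu\otimes I-U)^*(I\otimes T_\nu)(U_\nu\otimes I-U)\ge0$ gives the standard Jensen inequality

$$U^*U\le\sum_\nu U_\nu^*U_\nu\otimes T_\nu,\qquad\text{and hence}\qquad\|U\|\le\max_\nu\|U_\nu\|.\tag{10}$$

**Lemma 6.** If $X\in\mathcal W(K)$ and $F(X)$ is defined, then $\|F(X)\|\le\gamma(K)$.

Conversely, let $M=\operatorname{col}(W,\Xi)\operatorname{col}(W,\Xi)^*$ be a certificate at level $\gamma$, and let $w,\xi$ be the vectors obtained by stacking the rows of $W,\Xi$. Then there is $X\in\mathcal W(K)$ with

$$w=\Delta(X)z,\qquad z=(A\otimes I)w+(B\otimes I)\xi,\qquad|(C\otimes I)w+(D\otimes I)\xi|\ge\gamma|\xi|.$$

If $F$ is defined on all of $\mathcal W(K)$, then $\xi\ne0$ and $\gamma(K)=\sup_{X\in\mathcal W(K)}\|F(X)\|$.

**Proof.** Put $\Delta_\nu=\Delta(\delta^\nu)$ and write $X=\sum_\nu\delta^\nu T_\nu$. Let $P$ satisfy (1), with left-upper block $Q$. Applying (10) to $U_\nu=(-Q)^{1/2}\Delta_\nu$ gives

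$$\begin{pmatrix}\Delta(X)\\I\end{pmatrix}^*(P\otimes I)\begin{pmatrix}\Delta(X)\\I\end{pmatrix}\ge\sum_\nu\left[\begin{pmatrix}\Delta_\nu\\I\end{pmatrix}^*P\begin{pmatrix}\Delta_\nu\\I\end{pmatrix}\right]\otimes T_\nu\ge0.$$

Evaluating (2), tensored by $I$, on the loop signals now yields $\|F(X)\|<\gamma$.

For the converse put $Z=AW+B\Xi$. The multipliers form a cone, so each of the two terms in (2) pairs nonnegatively with $M$. The second term gives the norm inequality. The constraints (1) hold strictly for $P=\operatorname{diag}(-I,\tau I)$ with large $\tau$. The conic Farkas lemma, applied to the first term, therefore gives matrices $\hat W$ and $Z_\nu$ such that

$$\Theta=\begin{pmatrix}W&\hat W\\Z&0\end{pmatrix},\qquad\Theta'=\begin{pmatrix}\Delta_1Z_1&\Delta_2Z_2&\cdots\\Z_1&Z_2&\cdots\end{pmatrix}$$

satisfy $\Theta\Theta^*=\Theta'\Theta'^*$. After appending zero columns to $\hat W$ or $Z_1$, we have $\Theta'=\Theta U$ with $U$ unitary.

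Let $(V_1\ V_2\ \cdots)$ consist of the rows of $U$ that correspond to the columns of $W$. Then $\sum_\nu V_\nu V_\nu^*=I$ and $Z_\nu=ZV_\nu$. From $\Theta=\Theta'U^*$ we get $W=\sum_\nu\Delta_\nu ZV_\nu V_\nu^*$. This is $w=\Delta(X)z$ for the weights $T_\nu=(V_\nu V_\nu^*)^T$.

If $F(X)$ is defined, then $\xi=0$ would force $w=0$ and $M=0$. So $\xi\ne0$ and $\|F(X)\|\ge\gamma$. Certificates exist at all positive levels below $\gamma(K)$, which proves the last assertion. ∎

**Lemma 7.** There are $c,h_0>0$ such that $\gamma(K)\le\max_K\|F\|+ch^2$ for every cell of diameter $h\le h_0$. At a simple worst case, (5) holds for all small $Y$.

**Proof.** By compactness of $\Omega$, the coefficients of the words of length $n$ in (3) are bounded by $c_4^{\,n+1}$, uniformly in the base point. Take $\hat\delta\in K$ and $X=\sum_\nu x^\nu T_\nu\in\mathcal W(K)$, so that $\|X-\hat\delta\|\le h$. Then $F(X)$ is defined for small $h$. Comparing the affine parts of (3) at $X$ and at the $x^\nu$ gives

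$$F(X)=\sum_\nu F(x^\nu)\otimes T_\nu+O(h^2).$$

The first assertion follows from (10) and Lemma 6.

Exponential bounds on the coefficients are preserved under sums, products and adjoints, and under inversion of a series with invertible constant term. They therefore hold for $S$. Since $G^{11}$, $G^{12}$ and $G^{21}$ have no constant terms, the terms of $S$ up to degree two are those displayed in (5).

In each remaining word, split off the first and last letters. This writes the remainder as $R(Y)=\mathbf Y^*R'(Y)\mathbf Y$, where $\mathbf Y=\operatorname{col}(Y_1,\dots,Y_p)$ and $\|R'(Y)\|\le c\|Y\|$. As $R(Y)$ is Hermitian, (5) follows. ∎

We write $n_-$ and $n_+$ for the numbers of negative and positive eigenvalues.

**Lemma 8.** Let $\Lambda(Y)=\Lambda_0\otimes I+\sum_j\Lambda_j\otimes Y_j$ have Hermitian coefficients. Call a tuple $Y$ of size $r$ *admissible* if $n_-(\Lambda(Y))=r\,n_-(\Lambda_0)$. Let $K_1,\dots,K_N$ be full-dimensional polytopes that contain $0$ and cover a neighborhood of $0$. If all small tuples in $\bigcup_i\mathcal W(K_i)$ are admissible, then all small tuples are admissible.

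**Proof.** We use induction on the size of $\Lambda_0$. The statement is clear if $\Lambda_0$ is void or nonsingular. Otherwise split off its kernel, of dimension $k$, to get

$$\Lambda(Y)=\begin{pmatrix}a(Y)&b(Y)^*\\b(Y)&J(Y)\end{pmatrix},$$

where $a$ and $b=\sum_jb_j\otimes Y_j$ are linear and the constant coefficient $J_0$ of $J$ is nonsingular. A small $Y$ is admissible iff $a-b^*J^{-1}b\ge0$ at $Y$. This holds for all small scalar tuples, which forces $a=0$. If $b=0$ we are done. Otherwise let the $t\ge1$ columns of $U$ form a basis of the sum of the ranges of the $b_j$. It suffices to prove, for all small $Y$,

$$\Sigma(Y):=(U\otimes I)^*J(Y)^{-1}(U\otimes I)\le0.\tag{11}$$

First let $Y\in\mathcal W(K_i)$. By continuity we may assume $Y=(1-\theta)Y'+\theta y$, where $Y'\in\mathcal W(K_i)$, $0<\theta<1$, and $y$ is a small interior point of $K_i$. Every tuple close to $y$ lies in $\mathcal W(K_i)$, since it is an average of $p$ tuples that differ slightly from $y$ in only one component, and the spectral theorem applies to these. The set $\mathcal W(K_i)$ is closed under direct sums and convex combinations. Hence, for all sufficiently small $C_j\in\mathbb C^{r\times k}$, the tuple

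$$Z_j^\tau=\begin{pmatrix}\tau^2y_jI_k&\tau C_j^*\\\tau C_j&Y_j\end{pmatrix}$$

lies in $\mathcal W(K_i)$ for $\tau=1$. It also does for $0<\tau<1$: multiply the weights on both sides by $\operatorname{diag}(\tau I,I)$ and assign the missing weight to $0\in K_i$.

So $b^*J^{-1}b\le0$ at $Z^\tau$. Evaluate this on the vector $\tau^{-1}\sum_{\mu=1}^ke_\mu\otimes\operatorname{col}(e_\mu,0)$ and let $\tau\to0$. We obtain $x^*J(Y)^{-1}x\le0$ for $x=\sum_{j,\mu}b_je_\mu\otimes C_je_\mu$. These vectors fill a neighborhood of zero in the range of $U\otimes I$. This proves (11) for small $Y\in\mathcal W(K_i)$.

Now let $U_\perp$ be a basis matrix of $\ker U^*$, and consider the smaller pencil $\Lambda'(Y)=(U_\perp\otimes I)^*J(Y)(U_\perp\otimes I)$. Count the negative eigenvalues of $\begin{pmatrix}J(Y)&U\otimes I\\U^*\otimes I&0\end{pmatrix}$ once by eliminating the border and once by a Schur complement (Chabrillac and Crouzeix, 1984). For small $Y$ this gives

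$$rt+n_-(\Lambda'(Y))=r\,n_-(J_0)+n_+(\Sigma(Y)).$$

Since (11) holds at $Y=0$, a small tuple is admissible for $\Lambda'$ iff it satisfies (11). The induction hypothesis, applied to $\Lambda'$, extends (11) to all small tuples. ∎
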